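# Approximation Thresholds for the Matei–Baras Design Problem under Random Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract—** Matei and Baras bound the performance of the multi-agent subgradient method by the first two moments $\eta_m,\rho_m$ of the distance to consensus of a product of $m$ random weight matrices. They propose to tune the distribution of the topology by minimizing $m/(1-\eta_m)$, $m/(1-\rho_m)$ and $\eta_m^{1/m}$. We determine how well these objectives can be approximated in polynomial time, when the matrices are drawn i.i.d. from a given list of symmetric stochastic $N\times N$ matrices with positive diagonals. Semidefinite programs achieve a factor $O(\ln N)$ for the first two objectives, $O(\sqrt N)$ for the third, and $2+\epsilon$ for its exponent. Unless P = NP, these factors cannot be improved to $c\ln N$, $N^{1/2-\epsilon}$ and $2-\epsilon$, where $c>0$ is an absolute constant. The first lower bound uses small self-weights. For self-weights at least $1/2$, we exclude the factor $c\ln N/(\ln\ln N)^2$ under the randomized exponential time hypothesis.

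## I. INTRODUCTION

In the distributed subgradient method of [2], agents minimize a sum of convex functions by combining local subgradient steps with averaging. Random communication topologies were considered in [3]. Matei and Baras [1] gave bounds that depend explicitly on the distribution of the random graph, and turned them into a design problem, problem (32) of [1], which asks for the distribution with the best guarantees. They observe that solving it by enumerating graph sequences is expensive, and they suggest simplifications that come without a guarantee.

Related mean-square design problems are convex [4], [5], and later analyses of distributed optimization use mean-square contraction factors [6], [7]. The objectives of [1] are different, because the worst direction is chosen after the random product has been drawn. The complexity of evaluating growth rates of matrix products is studied in [8], [9]. The closest work is that of Altschuler and Parrilo [10], who show that choosing a distribution with negative Lyapunov exponent is NP-hard, already for rank-one matrices. To our knowledge, no hardness result was known for the objectives of [1].

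Our goal is to find how close to the optimum an efficient tuning rule can get. For each of the three objectives we give a semidefinite program and a lower bound that matches it, up to a constant for the first two and up to $N^\epsilon$ for the third. For the third objective we follow [10] in combining rank-one matrices with independent sets. The additional step is to realize the graph by nearly flat vectors with correlations close to $N^{-1/2}$, which makes the matrices stochastic and the bound sharp. For the first two objectives we build networks whose slow modes die out together when the distribution encodes a graph coloring, and almost independently when it does not. The resulting logarithmic loss resembles the sensitivity of mixing times found in [11], [12], but it comes from correlations inside the random product.

*Notations:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, $J_k=\frac1k\mathbf 1\mathbf 1'$ has order $k$, and $J=J_N$. For a word $w=u_1\dots u_m$ we write $A_w=A_{u_m}\cdots A_{u_1}$. We abbreviate probability mass function to pmf.

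*Paper structure:* Section II states the problem. Section III gives the approximation algorithms and four lemmas. Section IV proves and discusses the lower bounds.

## II. PROBLEM FORMULATION

### A. Communication model

The agents run the iteration
$$x_i(k+1)=\sum_{j=1}^N a_{ij}(k)x_j(k)-\alpha d_i(k),$$
where $d_i(k)$ is a local subgradient. The matrices $A(k)$ are drawn independently from a list $A_1,\dots,A_M$ according to a pmf $p$.

**Assumption 2.1:** The matrices $A_u$ are rational, symmetric and stochastic, with positive diagonals. The union of their graphs is connected.

Put $W_u=A_u-J$, so that $W_w=A_w-J$. As in (13)–(14) of [1], for a random word $w$ of length $m$ let
$$\eta_m=E\|W_w\|,\qquad \rho_m=E\|W_w\|^2 .$$
Both sequences are nonincreasing and submultiplicative, and $\eta_m^2\le\rho_m\le\eta_m\le1$.

### B. Design model

After optimization over $m$, the three objectives of [1] become
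$$T(p)=\inf_{m\ge1}\frac m{1-\eta_m},\qquad \widetilde T(p)=\inf_{m\ge1}\frac m{1-\rho_m},\qquad r(p)=\inf_{m\ge 1}\eta_m^{1/m}=\lim_{m\to\infty}\eta_m^{1/m}.$$
The first two control the guaranteed region of convergence, and the third enters the rate of convergence. Since $1-\eta_m\le1-\rho_m\le2(1-\eta_m)$, we have $T/2\le\widetilde T\le T$. Every result below about $T$ therefore holds for $\widetilde T$ with a different constant.

The input is the list of matrices. An algorithm *approximates $T$ within $K(N)$* if, for all sufficiently large $N$, it returns a pmf $p$ with $T(p)\le K(N)\inf_{\tilde p}T(\tilde p)$. The definition for $r$ is the same. It approximates the *exponent* $\ln(1/r)$ within $K$ if its output attains at least $1/K$ of the largest exponent. Lower bounds for these tasks also apply to algorithms that must return $m$ together with $p$.

**Remark 2.1:** It is stated in [1] that $\eta_m$ and $\rho_m$ have the same minimizer. This can fail, and we do not use it. Take $b_1=(1,1,-1,-1)'/2$, $b_2=(1,-1,1,-1)'/2$, $W_1=b_1b_1'$ and $W_2=b_2b_2'/2$. Then $\eta_2=p_1^2+p_2^2/4$ is minimized at $p_1=1/5$, while $\rho_2=p_1^2+p_2^2/16$ is minimized at $p_1=1/17$.

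## III. PRELIMINARY RESULTS

We begin with the upper bounds. Define
$$\lambda(p)=\Big\|\sum_u p_u\,W_u\otimes W_u\Big\|,\qquad \mu(p)=\Big\|\sum_{u:\,W_u\ne0} p_u\frac{W_u\otimes W_u}{\|W_u\|}\Big\| .$$
The first function is the classical mean-square growth rate, and the first two estimates below follow from standard arguments.

**Proposition 3.1:** For every pmf,
$$\frac1{1-\lambda}\le T\le\frac{4\ln(4N)}{1-\lambda},\qquad \lambda\le r\le\sqrt\lambda,\qquad \mu\le r\le\sqrt N\,\mu. \tag{1}$$

*Proof:* The matrix $E[W_w\otimes W_w]$ is the $m$-th power of a symmetric matrix of norm $\lambda$. Also, $\|W_w\|^2\le\operatorname{vec}(I)'(W_w\otimes W_w)\operatorname{vec}(I)$. Hence $\lambda^m\le\rho_m\le N\lambda^m$, and
$$\lambda^m\le\eta_m\le\sqrt{N\lambda^m}.$$
This gives the second estimate. It also gives $1-\eta_m\le m(1-\lambda)$ for all $m$, and $\eta_m\le1/2$ for $m=\lceil\ln(4N)/(1-\lambda)\rceil$. The first estimate follows.

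For the third, let $s=\sum_up_u\|W_u\|$, which we may assume positive. Consider the symmetric contractions $V_u=W_u/\|W_u\|$, drawn with probabilities $p_u\|W_u\|/s$, and let $\lambda_V,r_V$ be their parameters. Then $r=sr_V$ and $\mu=s\lambda_V$. The argument above gives $\lambda_V\le r_V\le\sqrt{\lambda_V}$. The Rayleigh quotient at $\operatorname{vec}(I)$ gives $\lambda_V\ge E[\operatorname{tr}V_u^2]/N\ge1/N$, so $\sqrt{\lambda_V}\le\sqrt N\lambda_V$. ∎

**Remark 3.1:** Minimizing $\lambda$ or $\mu$ is a semidefinite program. Unless some $W_u=0$, which is a trivial case, the optimal values of $\lambda$, $1-\lambda$ and $\mu$ are at least exponentially small in a polynomial of the input length. They can therefore be attained to any fixed relative accuracy in polynomial time. By (1), minimizing $\lambda$ approximates $T$ within $O(\ln N)$ and the exponent within $2+\epsilon$. Minimizing $\mu$ approximates $r$ within $O(\sqrt N)$.

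The next two lemmas are used for the objective $T$.

**Lemma 3.1:** If $\eta_{m_0}\ge1/2$, then $T\ge m_0/2$.

*Proof:* Only $m<m_0$ needs attention. Let $k=\lfloor m_0/m\rfloor\ge m_0/(2m)$. Then $\eta_m^k\ge\eta_{m_0}\ge1/2$, so $1-\eta_m\le(\ln2)/k\le2m/m_0$. ∎

We simulate absorption by attaching a large, well-mixed group of agents, as is done for mixing times in [11].

**Lemma 3.2:** Let $S_1,\dots,S_M$ be rational symmetric nonnegative $q\times q$ matrices with row sums at most one. Suppose that in the union of their graphs every state is connected to a state whose row sum is less than one in some $S_u$. Given an integer $m_1\ge1$, one can construct matrices $A_u$ of order $N=q(1+1600m_1^2)$ that satisfy Assumption 2.1 and
$$\big|\,\|W_w\|-\|S_w\|\,\big|\le1/8$$
for all words of length between $1$ and $m_1$. The time is polynomial in $m_1$ and the input length.

*Proof:* Let $D=40m_1$, $C=qD^2$ and $d_u=\mathbf 1-S_u\mathbf 1$. Set
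$$B_u=\begin{pmatrix}S_u&d_u\mathbf 1'/C\\ \mathbf 1d_u'/C&(1-\mathbf 1'd_u/C)J_C\end{pmatrix},\qquad A_u=\Big(1-\frac1D\Big)B_u+\frac1DI .$$
These matrices satisfy Assumption 2.1. Moreover,
$$\|A_u-S_u\oplus J_C\|\le\frac2D+\frac1D+\frac1{D^2}\le\frac4D,\qquad \|J-0\oplus J_C\|=\sqrt{q/N}\le\frac1D. \tag{2}$$
All factors are contractions, so telescoping gives $\|W_w-S_w\oplus0\|\le(4m_1+1)/D\le1/8$. ∎

The remaining two lemmas are used for the objective $r$.

**Lemma 3.3:** Suppose $W_u=b_ub_u'$ with $b_u\neq0$, and let $G_{uv}=|b_u'b_v|$. Then
$$p'Gp\le r(p)\le\max_{u:\,p_u>0}\sum_vG_{uv}p_v .$$

*Proof:* Discard the indices with $p_u=0$ and put $P=\operatorname{diag}(p)$. We have $\|W_w\|=\|b_{u_1}\|\|b_{u_m}\|\prod_{k<m}G_{u_ku_{k+1}}$. Hence
$$\eta_m=y'(P^{1/2}GP^{1/2})^{m-1}y,\qquad y_u=\sqrt{p_u}\,\|b_u\|>0 .$$
By the Perron–Frobenius theorem, $r(p)$ is the largest eigenvalue of $P^{1/2}GP^{1/2}$. This is at least the Rayleigh quotient at $(\sqrt{p_u})_u$, and at most the largest row sum of the similar matrix $GP$. ∎

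**Lemma 3.4:** Fix a rational $\delta\in(0,1/10)$. Let $H$ be a graph on $\{1,\dots,n\}$, where $n$ is a sufficiently large power of two. Put $\theta=n^{-2\delta}$ and $\kappa=n^{-1/2-\delta}$, and let $Q\in[n^4,2n^4]$ be prime. In polynomial time one can compute vectors $c_1,\dots,c_n\in(-1,1)^n$, with entries of the form $2j/Q-1$ for integers $j$, such that
$$\big|c_u'c_v/n-\theta(I+\kappa S)_{uv}\big|\le n^{-3}\quad\text{for all }u,v. \tag{3}$$
Here $S$ is a symmetric matrix with entries $\pm1$ on the edges of $H$ and zero elsewhere.

*Proof:* Fix an integer $t>1/\delta$. Uniform $2t$-wise independent signs can be generated from an explicit sample space of polynomial size [13], which we search exhaustively.

First choose the signs of $S$ from such a space. A closed walk contributes to $E\operatorname{tr}S^{2t}$ only if it uses each edge an even number of times, and then it visits at most $t+1$ vertices. Thus $E\operatorname{tr}S^{2t}=O(n^{t+1})$, and the choice minimizing the trace has $\|S\|\le1/(2\kappa)$. The matrix $B=(I+\kappa S)^{1/2}$ is then well conditioned and has unit columns.

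Next we flatten the columns by a randomized Hadamard transform, as in [14]. Let $F$ be the $\pm1$ Hadamard matrix of order $n$, and let $\Delta$ be a diagonal matrix of $2t$-wise independent signs. Each entry of $F\Delta B$ has $2t$-th moment at most $(2t)^t$. For some $\Delta$, all $n^2$ entries therefore have modulus at most $n^{1/t}\sqrt{2t}\le n^\delta/4$. A numerical search finds a $\Delta$ for which they are at most $n^\delta/2$.

The columns of $n^{-\delta}F\Delta B$ have Gram matrix $n\theta(I+\kappa S)$. Compute their entries and round them to the stated grid, with error at most $2/Q$. This changes $c_u'c_v/n$ by at most $4/Q\le n^{-3}$. ∎

## IV. MAIN RESULT – LOWER BOUNDS

We first treat the objectives that control the region of convergence, and then the rate.

**Theorem 4.1:** There is a constant $c>0$ such that, unless P = NP, no polynomial-time algorithm approximates $T$ within $c\ln N$ on all inputs satisfying Assumption 2.1.

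*Proof:* We reduce from graph 3-coloring, which is NP-complete [15]. Let $H$ be a graph with at least one edge and $n$ vertices. By adding isolated vertices we may assume that $n$ is large. Put $R=16n^{13}$.

*Step 1: Construction.* The matrices are indexed by $5n+2$ letters:

- $3n$ *labels* $(x,\gamma)$, where $x$ is a vertex and $\gamma\in\{1,2,3\}$ is a color;
- $2n$ *switches* $[j,0]$ and $[j,1]$, for $1\le j\le n$;
- two *moves* $g_0$ and $g_1$.

A *group* is either a single switch or the set of three labels of one vertex. A *conflict* is a pair of labels $(u,v)=((x,\gamma),(y,\gamma))$, where $xy$ is an edge with a fixed orientation.

We describe matrices $S_u$ by their action on weighted tokens, with one token of weight one starting at each state. Each group has one *guard* state. Its token never moves, and its weight is multiplied by $1-n^2/R^2$ whenever a letter of the group is drawn.

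The other states are tuples $(e,i,\sigma,z,s)$, where $e=(u,v)$ is a conflict and
$$1\le i\le n,\qquad \sigma\in\{0,1,\dots,n,\mathsf a,\mathsf b\},\qquad z\in\{-R,\dots,R\},\qquad s=\pm1 .$$
The letters act on them as follows.

- The move $g_0$ sends $s$ to $-s$.
- The move $g_1$ sends $(z,s)$ to $(z+s,-s)$, and destroys the token if $|z+s|>R$.
- Both moves also multiply the weight by $1-R^{-2}$ when $\sigma\in\{\mathsf a,\mathsf b\}$.
- Both switches $[j,0],[j,1]$ exchange the values $0$ and $j$ of $\sigma$. In addition, $[i,1]$ sends $s$ to $-s$ when $\sigma=\mathsf b$.
- The label $u$ exchanges the values $0$ and $\mathsf a$ of $\sigma$, and the label $v$ exchanges $\mathsf a$ and $\mathsf b$. Other labels do nothing.

Each letter gives a symmetric matrix with at most one nonzero entry per row. Consequently $\|S_w\|$ is the largest weight of a token after the word $w$, with destroyed tokens counted as zero. The moves connect every tuple to a state where destruction occurs, and every guard loses weight under some letter. We may thus apply Lemma 3.2 with $m_1=nR^2$, obtaining an instance with $N=n^{O(1)}$.

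*Step 2: A proper coloring gives $T\le2400R^2$.* Give probability $1/4$ to each move, $1/(8n)$ to each switch, and $1/(4n)$ to each label used by the coloring. Let $m_0=1200R^2$. With probability $1-o(1)$, the first $m_0$ letters contain at least $300R^2$ moves.

In every conflict, one of the two labels has probability zero. Hence every token on a tuple either always has $\sigma\in\{\mathsf a,\mathsf b\}$ or never has $\sigma=\mathsf b$. After $300R^2$ moves, tokens of the first kind have weight at most $e^{-300}$.

For tokens of the second kind, only the moves change $s$. Let the $j$-th move be $g_{\beta_j}$. After $k$ moves, every surviving token of this kind has displacement $\pm X_k$, with the same
$$X_k=\sum_{j\le k}(-1)^{j-1}\beta_j .$$
All these tokens have been destroyed once $|X_k|=2R+1$. The sequence $X_{2l}$ is a symmetric random walk with steps in $\{0,\pm1\}$ of variance $1/2$. It reaches $\pm(2R+1)$ after $4(2R+1)^2\le36R^2$ moves on average. By Markov's inequality, it fails to do so within $300R^2$ moves with probability at most $0.12$.

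Finally, each of the $3n$ guards has expected weight at most $e^{-150n}$. Altogether $E\|S_w\|\le0.12+e^{-300}+o(1)\le1/4$. Thus $\eta_{m_0}\le1/2$ and $T\le2400R^2$.

*Step 3: Bad distributions.* Call a pmf *bad* if one of the following holds:

(i) some group has probability less than $n^{-3}$;

(ii) every group has probability at least $n^{-3}$, and some conflict $e=(u,v)$ has $p_u,p_v\ge n^{-3}/3$.

If $p$ is not bad, then choosing a most likely label of each vertex gives a proper coloring. We claim that every bad pmf satisfies
$$E\|S_w\|\ge3/4-o(1)\quad\text{for words of length } m=\lfloor R^2\ln n/160\rfloor, \tag{4}$$
uniformly in $p$. In case (i), the guard of the group has expected weight at least $1-m/(nR^2)=1-o(1)$. Steps 4 and 5 treat case (ii).

*Step 4: Conditionally independent tokens.* Choose $\sigma_0$ uniformly and independently of the letters. For each $i$, follow the token starting at $(e,i,\sigma_0,0,+1)$. For now, let its coordinate $z$ evolve in $\mathbb Z$ without destruction.

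These $n$ tokens share one trajectory $\sigma_t$. Each $\sigma_t$ is uniform, because every letter permutes the values of $\sigma$. The common product of their factors $1-R^{-2}$ therefore has expectation at least $1-2m/(nR^2)=1-o(1)$. It suffices to show that, with probability at least $3/4-o(1)$, one of these tokens stays in $|z|\le R$ up to time $m$.

Generate each letter in two stages. For each $i$, with probability $2n^{-3}$, the first stage announces an *$i$-toss*, and a fair coin then selects $[i,0]$ or $[i,1]$. Otherwise the first stage selects a letter with the remaining probabilities. This is possible because each switch has probability at least $n^{-3}$.

Let $\omega$ consist of $\sigma_0$ and all first stages. It determines the trajectory $\sigma_t$. Given $\omega$, token $i$ depends only on the coins of the $i$-tosses, so the $n$ tokens are conditionally independent.

Call an $i$-toss *effective* if it occurs while $\sigma=\mathsf b$. The effective $i$-tosses cut the $m$ steps into blocks. Let $\xi_0,\xi_1,\dots$ be the displacements of token $i$ in these blocks when every coin selects $[i,0]$. They are determined by $\omega$. The actual displacements are $\xi_0,\varepsilon_1\xi_1,\varepsilon_2\xi_2,\dots$, where the $\varepsilon_l$ are independent uniform signs given $\omega$. We need two estimates on the $\xi_l$.

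First, from any value of $\sigma$, at most four prescribed first stages produce an effective $i$-toss. From $\sigma=j$ they are a $j$-toss, $u$, $v$ and an $i$-toss, and from the other values a suffix of this sequence works. The probability is at least $n^{-12}/81$. A window of $R/4=4n^{13}$ steps thus contains no effective $i$-toss with probability at most $e^{-n/81}$. A union bound over the windows and over $i$ shows that, with probability $1-o(1)$,
$$\text{all blocks of all $n$ tokens have length at most }R/4. \tag{5}$$

Second, let $V_i=\sum_l\xi_l^2=E[z_m^2\mid\omega]$, where $z_m$ is the final position of token $i$. We show that $EV_i\le m$, using the Markov type argument of Ball [16]. The chain $Y=(\sigma,z\bmod L,s)$ has a symmetric transition matrix $P$, since it is an average of involutions. As $1-t^m\le m(1-t)$ on $[-1,1]$, we have $I-P^m\preceq m(I-P)$. For a uniform start and $f=\exp(2\pi\sqrt{-1}\,z/L)$, this gives
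$$E|f(Y_m)-f(Y_0)|^2\le m\,E|f(Y_1)-f(Y_0)|^2\le m(2\pi/L)^2 .$$
The modulus of the displacement does not depend on the initial $z$ and $s$. Letting $L\to\infty$ yields $Ez_m^2\le m$. By Markov's inequality, $\frac1n\sum_iV_i\le4m$ with probability at least $3/4$, and in that case
$$V_i\le8m\quad\text{for at least } n/2\text{ indices } i. \tag{6}$$

*Step 5: Some token survives.* Fix $\omega$ satisfying (5) and (6). Let $\psi(z)=\cos(\pi z/R)$ for $|z|\le R/2$, and $\psi(z)=0$ otherwise. For $|z|\le R/2$ and $|\xi|\le R/4$,
$$\tfrac12\big(\psi(z+\xi)+\psi(z-\xi)\big)\ge\psi(z)\cos(\pi\xi/R)\ge\psi(z)e^{-\pi^2\xi^2/R^2}.$$
The first inequality holds because the cosine is nonpositive for $R/2\le|z\pm\xi|\le3R/4$. The second uses $\cos x\ge e^{-x^2}$ for $|x|\le\pi/4$, which also gives $\psi(\xi_0)\ge e^{-\pi^2\xi_0^2/R^2}$.

Apply this inequality block by block, discarding the paths that end a block outside $[-R/2,R/2]$. For an index $i$ as in (6), the conditional probability that every block ends in this interval is at least
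$$e^{-\pi^2V_i/R^2}\ge e^{-8\pi^2m/R^2}\ge n^{-1/2}.$$
On this event, (5) gives $|z|\le3R/4$ throughout, so the token survives. By conditional independence, some token survives with probability at least $1-(1-n^{-1/2})^{n/2}=1-o(1)$. This proves (4).

*Step 6: Conclusion.* By (4) and Lemmas 3.2 and 3.1, every bad pmf has $\eta_m\ge1/2$ and
$$T\ge R^2\ln n/400. \tag{7}$$
Since $\ln N=O(\ln n)$, a small constant $c$ gives $2400R^2\cdot c\ln N<R^2\ln n/400$. If $H$ is 3-colorable, an approximation within $c\ln N$ must then return a pmf that is not bad, from which we read off a proper coloring. ∎

The matrices above have small self-weights. The next result shows that almost the same loss persists when all self-weights are large. Its conclusion contradicts the randomized exponential time hypothesis.

**Theorem 4.2:** There is a constant $c>0$ with the following property. Suppose a polynomial-time algorithm approximates $T$ within $c\ln N/(\ln\ln N)^2$ on all inputs that satisfy Assumption 2.1 and have diagonal entries at least $1/2$. Then 3SAT formulas of length $n$ can be decided in randomized time $2^{O(\sqrt n)}$.

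*Proof:* We use the set cover reduction of Lund and Yannakakis [17], with parameters that make the cover very small compared with the universe.

The PCP theorem [18] and parallel repetition [19] give the following; see [20]. From a formula of length $n$ and an integer $\ell$, one constructs in time $n^{O(\ell)}$ a biregular bipartite graph on $X\cup Y$, alphabets $\Sigma,\Gamma$ of size $2^{O(\ell)}$, and a map $\pi_{xy}:\Sigma\to\Gamma$ for each edge. If the formula is satisfiable, some labelings $a,b$ satisfy $\pi_{xy}(a(x))=b(y)$ on all edges. Otherwise, no labelings satisfy more than a fraction $2^{-c_0\ell}$ of the edges, where $c_0>0$ is absolute.

Let $g=\lceil\sqrt n\rceil$, and choose $\ell=O(\ln n)$ with $2^{-c_0\ell}<2/g^2$. Put $k=|X|$, so that $\ln k=O(\ln^2n)$. By [21], in time $2^{O(g)}|\Gamma|^{O(1)}$ one can construct a set $\mathcal U\subseteq\{0,1\}^\Gamma$ that realizes every pattern on every set of at most $g$ coordinates.

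The universe consists of the tuples $(y,x_1,x_2,h)$, where $x_1,x_2$ are neighbors of $y$ and $h\in\mathcal U$. The sets are indexed by $X\times\Sigma$. The tuple belongs to the set $(x_1,a)$ if $h(\pi_{x_1y}(a))=0$, and to the set $(x_2,a)$ if $h(\pi_{x_2y}(a))=1$. A satisfying labeling gives a cover by $k$ sets.

Conversely, a cover by at most $gk/8$ sets implies satisfiability. To see this, let $L_x$ be the list of labels that the cover uses at $x$. At most a quarter of the lists are longer than $g/2$. For a uniform $y$ and independent uniform neighbors $x_1,x_2$, both lists thus have length at most $g/2$ with probability at least $1/2$. In that case $\pi_{x_1y}(L_{x_1})$ meets $\pi_{x_2y}(L_{x_2})$. Otherwise some $h$ equals $1$ on the first set and $0$ on the second, and its tuple is uncovered. Label each $x$ uniformly from its list. Label each $y$ by projecting an independent uniform label from the list of a random neighbor, using arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $2/g^2$, so the formula is satisfiable.

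Let $S_u$ be diagonal, with entry $0$ on the elements of the set $u$ and $1$ elsewhere. We may assume that every element lies in some set. Apply Lemma 3.2 with $m_1=\lceil k\ln(4k)\rceil$, and replace each $A_u$ by $(I+A_u)/2$. The diagonals are now at least $1/2$, and $N=2^{O(\sqrt n)}$.

If the sets in a word do not cover the universe, some agent remains isolated and $\|W_w\|=1$. If they do cover it and the word has length $m_1$, then (2) and telescoping give $\|W_w\|\le1/2+1/8$. For a satisfiable formula, take the uniform pmf on a cover of size $k$. All $k$ sets appear in $m_1$ draws with probability at least $3/4$. Hence $1-\eta_{m_1}\ge1/4$ and $T\le4m_1$.

In this case the assumed algorithm returns a pmf with
$$t:=T(p)\le4m_1\cdot O(c\sqrt n/\ln^2n)\le gk/16,$$
provided $c$ is small. Let $m\le t$ attain $T(p)$. A batch of $m$ draws is a cover with probability at least $1-\eta_m=m/t$. So $\lceil t/m\rceil$ batches, containing at most $2t\le gk/8$ sets, form a cover with probability at least $1-1/e$. We draw $\lfloor gk/8\rfloor$ sets from $p$ and accept if they cover the universe. An unsatisfiable formula is never accepted. ∎

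We turn to the third objective.

**Theorem 4.3:** Fix $\epsilon\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm does either of the following on all inputs satisfying Assumption 2.1:

(a) approximate $r$ within $N^{1/2-\epsilon}$;

(b) approximate the exponent $\ln(1/r)$ within $2-\epsilon$.

Part (b) holds even if every $A_u$ splits the agents into two equal clusters and averages exactly within each.

*Proof:* For every $\zeta>0$, it is NP-hard to approximate a maximum independent set of an $n$-vertex graph within $n^{1-\zeta}$ [22]. Let $H$ have adjacency matrix $A_H$ and independence number $\nu$. Adding vertices adjacent to all others preserves $\nu$, so we may assume that $n$ is a large power of two. We may also take $\epsilon$ rational. Apply Lemma 3.4 with $\delta=\epsilon/24$.

For (a), take $N=2n$, let $b_u$ be the vector $(c_u,-c_u)/\sqrt N$, and set $A_u=J+b_ub_u'$. These matrices are rational, symmetric and stochastic, with positive entries. By (3) and Lemma 3.3, the uniform pmf on a maximum independent set has
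$$r\le\theta/\nu+n^{-3}\le2\theta/\nu. \tag{8}$$

For (b), the agents are the tuples $(i,x,y,s)$ with $1\le i\le n$, $x,y\in\{0,\dots,Q-1\}$ and $s=\pm1$. Define
$$\chi_u(i,x,y,s)=\begin{cases}s,&(x+uy)\bmod Q<Q(1+c_u(i))/2,\\-s,&\text{otherwise.}\end{cases}$$
Set $b_u=\chi_u/\sqrt N$ and $A_u=J+b_ub_u'$. The sign vector $\chi_u$ is balanced, so $A_u$ averages within each of its two level sets.

For $u\ne v$ and uniform $x,y$, the residues of $x+uy$ and $x+vy$ are independent and uniform. Hence $b_u'b_v=c_u'c_v/n$. In particular, the bipartitions are distinct, so the union graph is connected. The uniform pmf on a maximum independent set now has
$$r\le1/\nu+n^{-3}\le2/\nu. \tag{9}$$

In both instances, (3) gives $G\ge\frac12\theta\kappa(I+A_H)$ entrywise. By Lemma 3.3, every pmf satisfies
$$r(p)\ge\tfrac12\theta\kappa\;p'(I+A_H)p .$$
We round $p$ by the argument of Motzkin and Straus [23]. If its support contains an edge $uv$, the quadratic form is affine in the direction that transfers mass from $v$ to $u$. All their mass can thus be moved to one endpoint without increasing the form. After at most $n$ steps, the support is an independent set $\mathcal I$, and the form is at least $1/|\mathcal I|$. Therefore
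$$\frac{\nu}{|\mathcal I|}\le\frac{2\nu\,r(p)}{\theta\kappa}. \tag{10}$$

An algorithm as in (a), combined with (8) and (10), gives
$$\nu/|\mathcal I|\le4(2n)^{1/2-\epsilon}n^{1/2+\delta}\le6n^{1-\epsilon+\delta}.$$
An algorithm as in (b) returns a pmf with $r(p)\le(2/\nu)^{1/(2-\epsilon)}$, by (9). Since $1/(2-\epsilon)\ge1/2+\epsilon/4$, inequality (10) gives
$$\nu/|\mathcal I|\le4n^{1/2-\epsilon/4}\,n^{1/2+3\delta}=4n^{1-\epsilon/8}.$$
By [22], either conclusion implies P = NP. ∎

### A. Discussion of the results

Under the stated complexity assumptions, no polynomial-time tuning rule has a substantially better worst-case guarantee than the programs of Remark 3.1. For rules based on a convex criterion there is also an unconditional obstruction. Suppose $F$ is quasiconvex in $p$ and $F\le T\le KF$. Then
$$T\big(\tfrac12(p+\tilde p)\big)\le K\max\{T(p),T(\tilde p)\},$$
and the same holds for $r$. The next examples show that $K$ must be of the order found in (1).

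**Example 4.1:** In the proof of Theorem 4.1, let $H$ have a single edge. Take two proper colorings that exchange the colors of its endpoints. Both pmfs from Step 2 have $T\le2400R^2$. Their midpoint is bad, so it satisfies (7). Mixing two good protocols can therefore increase $T$ by a factor $\Omega(\ln N)$, and $K=\Omega(\ln N)$.

**Example 4.2:** Let $n=4^k$ and $N=2n$, with agents $(x,s)\in\{0,1\}^{2k}\times\{\pm1\}$. For $y\in\{0,1\}^{2k}$, consider averaging within the two level sets of
$$\chi_y=s(-1)^{x\cdot y}\qquad\text{or of}\qquad\widetilde\chi_y=s(-1)^{x\cdot y+x_1x_2+\dots+x_{2k-1}x_{2k}}.$$
Each family is orthogonal, and the normalized inner products between the two families have modulus $n^{-1/2}$. By Lemma 3.3, the uniform pmf on either family has $r=1/n$, while their midpoint has $r=(1+\sqrt n)/(2n)$. Hence $K\ge\sqrt{N/8}$ for the objective $r$.

These results concern the design objectives of [1] over arbitrary lists of matrices. They do not bound from below the actual error on a given cost function, and special lists, such as pairwise gossip, may be easier. The hard instances of Theorem 4.3 have very fast consensus, so they do not settle the approximability of the exponent when $r$ is close to one. We have not optimized the constants.

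## V. CONCLUSIONS

We studied the problem of choosing the distribution of an i.i.d. communication topology so as to optimize the performance bounds of Matei and Baras. Assuming P ≠ NP, the best polynomial-time approximation factor is $\Theta(\ln N)$ for the two objectives that control the region of convergence, $N^{1/2\pm o(1)}$ for the rate objective, and $2$ for its exponent. Semidefinite programs attain these thresholds up to numerical accuracy. It remains open whether a logarithmic factor is NP-hard to achieve when all self-weights are at least $1/2$.
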